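# Fixed-Parameter Tractable Diffusion Sampling of Gaussian Mixtures via Target Score Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators built on the Target Score Identity use samples labelled with the clean score. We ask how much computation these labels can save. For mixtures of $k$ Gaussians in $\mathbb R^d$, statistical query algorithms that see only samples have complexity $d^{\Omega(k)}$. With $C$ an absolute constant, we prove that: (i) from labelled samples, every mixture with nonsingular covariances can be learned to total variation error $\varepsilon$ with $d^C\exp((k/\varepsilon)^C)$ samples and arithmetic operations, whatever its separation, weights or conditioning; (ii) the cost is polynomial in $d$, $k$ and $1/\varepsilon$ if the pairwise overlaps are at most $(\varepsilon/k)^C$; and (iii) for overlapping components, statistical query algorithms still have complexity $\exp(k^{\Omega(1)})$ if the labels may carry exponentially small errors. Both upper bounds tolerate such errors. They return a Gaussian mixture, whose diffusion scores are explicit.

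## 1. Introduction

| Symbol | Meaning |
|---|---|
| $p=\sum_{j\le k}w_jg_j$ | target on $\mathbb R^d$, with $g_j=\mathcal N(\mu_j,\Sigma_j)$ and $\Sigma_j\succ0$ |
| $s_0=\nabla\log p$ | clean score |
| $(X,\tilde s(X))$, $X\sim p$ | a reference: a sample and its label $\tilde s\approx s_0$ |
| $\gamma$ | standard Gaussian density |
| $\xi_b=\tilde s-\nabla\log b$ | residual of the label relative to a Gaussian $b$ |
| $\Pi_V$ | orthogonal projection onto $V$ |
| $C,c$ | absolute constants, which may change from line to line |
| $\mathrm{poly}$ | a quantity at most $(k/\varepsilon)^C$, independent of $d$ |

Duston and Bui-Thanh [1] estimate diffusion scores from a fixed set of labelled references. They blend the Tweedie and Target Score Identity (TSI) estimators so that their errors cancel. On Gaussian mixtures the blend improves sampling in moderate dimension, but its advantage narrows by $d=24$ as the importance weights collapse. Behind this limitation lies a basic question. Do clean scores only reduce variance, or can they make an intractable high dimensional problem tractable?

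Gaussian mixtures allow a precise answer. About $kd^2/\varepsilon^2$ unlabelled samples determine the target [5], yet statistical query (SQ) algorithms have complexity $d^{\Omega(k)}$ when $d\ge k^C$, even at constant accuracy and for nearly disjoint components [6]. We show that labels remove $k$ from the exponent of the dimension.

Our contributions are as follows:

- First, in Section 3, we learn an arbitrary mixture from $d^C\exp((k/\varepsilon)^C)$ references in the same number of operations (Theorem 3.1). The score is never evaluated away from the references.
- Second, in Section 4.1, we give a fully polynomial algorithm for mixtures whose pairwise overlaps are at most $(\varepsilon/k)^C$, with arbitrary unknown covariances (Theorem 4.1).
- Finally, in Section 4.2, we construct overlapping mixtures whose labels are uninformative at finite precision. This gives an SQ lower bound of $\exp(ck^{1/5})$ and a reduction from continuous LWE (Theorem 4.2).

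### Note on scope

We count operations on real numbers, including elementary functions, eigendecompositions and random draws. The general algorithm is exponential in a power of $1/\varepsilon$ and is not intended as a practical sampler. The lower bounds do not cover labels of infinite precision.

## 2. Relation to Prior Work

Target score matching [3] uses the clean score as a regression target. Time dependent control variates [4], state dependent blends [1] and matrix gates [2] reduce the variance of that target. Our concern is the total cost of constructing a sampler from the same kind of data. Koehler, Lee and Vuong [14] sample from mixtures using Langevin dynamics started at the data, which requires evaluating a score along the trajectory.

Without labels, general mixtures can be learned in time $d^{O(k)}$ for fixed $k$ and $\varepsilon$ [8], following [7]. Faster algorithms restrict the covariances. They cover a common spherical covariance [10], for which polynomial time is now known [11], and well conditioned covariances [9, 12]. The SQ bound of [6] and the lattice based hardness of [13] explain why restrictions appear. To our knowledge, no algorithm for general mixtures with a fixed exponent of $d$ was known for labelled samples.

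The use of gradients to expose non-Gaussian directions is classical [15, 16]. In particular, the Fisher matrix reveals the single hidden direction in the examples of [6, 13]. General mixtures are harder because components may have unrelated scales, differ in all $d$ directions at once, and cancel in the score. Our plan of recovering covariances up to low rank and then searching a subspace follows [8]. There the subspace comes from moments of order $O(k)$, and here it comes from individual labels. The geometric sequence of scales in our lower bound is borrowed from rational approximation [23].

## 3. Theory: From Score Residuals to Mixture Parameters

### 3.1 Score Based Sampling with a Gaussian Mixture

The Ornstein–Uhlenbeck process has marginals $p_t=\operatorname{Law}(e^{-t}X+\sigma_tG)$, where $G\sim\gamma$ and $\sigma_t^2=1-e^{-2t}$. If $q$ is a known Gaussian mixture, so is every $q_t$. Its score is explicit, and the reverse diffusion started from $q_T$ generates $q$. By the Fokker–Planck equation,
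$$\frac{d}{dt}\int\sqrt{p_tq_t}=\frac14\int\sqrt{p_tq_t}\,|\nabla\log p_t-\nabla\log q_t|^2 .$$
Integrating in time gives
$$\int_0^\infty\!\!\int\sqrt{p_tq_t}\,|\nabla\log p_t-\nabla\log q_t|^2\,dy\,dt\le4\,\mathrm{TV}(p,q).$$
We therefore aim to learn a mixture close to $p$ in total variation.

### 3.2 The Blended Estimator and Its Residual

At a query $y$, a reference $x$ supplies the Tweedie signal $(e^{-t}x-y)/\sigma_t^2$ and the TSI signal $e^t\tilde s(x)$. Fix $b=\mathcal N(m,P^{-1})$, and put $S_t=\sigma_t^2I+e^{-2t}P^{-1}$ and $\Lambda=\sigma_t^2S_t^{-1}$. This is the gate that is optimal for the target $b$ [2], and
$$\Lambda\,\frac{e^{-t}x-y}{\sigma_t^2}+(I-\Lambda)\,e^t\tilde s(x)=\nabla\log b_t(y)+e^{-t}S_t^{-1}P^{-1}\xi_b(x).$$
Thus the residual $\xi_b$ is the noise that survives blending. Our algorithm uses it to decide in which directions $b$ must be corrected.

Labels are *$\eta$-accurate* if $\tilde s$ is measurable and $|\operatorname{Cov}(p)^{1/2}(\tilde s-s_0)|\le\eta$ everywhere. References are independent.

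**Theorem 3.1 (All Gaussian mixtures).** *There are an absolute constant $C$ and an algorithm with the following property. Let $\varepsilon\le1/2$, and let $p$ be a mixture of at most $k$ nonsingular Gaussians in $\mathbb R^d$ with $(\varepsilon/k)^C$-accurate labels. Given $k$ and $\varepsilon$, the algorithm uses at most*
$$d^C\exp\big((k/\varepsilon)^C\big)$$
*references and operations. With probability at least $9/10$, it returns a mixture $q$ of at most $k$ Gaussians with $\mathrm{TV}(p,q)\le\varepsilon$.*

### 3.3 Conventions and Known Tools

Put $w=\varepsilon^2/(100k)$, and call component $j$ *heavy* if $w_j\ge w$. For $\kappa\ge2$, call $\mathcal N(\mu,\Sigma)$ *$\kappa$-regular* if
$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad\|\Sigma-I\|_F\le\kappa,\qquad|\mu|\le\kappa .$$
Let $g,g'$ be $\kappa$-regular, and let $Q$ be a quadratic, meaning a polynomial of degree at most two. The Gaussian moment formulas and Pinsker's inequality give
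$$\begin{gathered}\|\log(g/\gamma)\|_{L^2(\gamma)}\le\kappa^C,\qquad\|Q\|_{L^2(g)}\le\kappa^C\|Q\|_{L^2(\gamma)},\\ \mathrm{TV}(g,g')\le\kappa^C\big(|\mu-\mu'|+\|\Sigma-\Sigma'\|_F\big).\end{gathered}\tag{1}$$

By *$b$-coordinates* we mean affine coordinates in which $b=\gamma$, with labels transformed as gradients. If $g$ is $\kappa$-regular in $b$-coordinates, then $b$ is $\kappa^C$-regular in $g$-coordinates. Since $w_j\Sigma_j\preceq\operatorname{Cov}(p)$, the label error is at most $\eta\cdot\mathrm{poly}$ in any coordinates where a heavy component is $\mathrm{poly}$-regular. We choose $\eta$ after all other parameters.

We use five published results.

- **(F1)** [19] For Gaussian $X$ and a nonzero quadratic $Q$, $\mathbb P(|Q(X)|\le\theta\|Q(X)\|_2)\le C\sqrt\theta$.
- **(F2)** [20] For a quadratic $Q$, the set $\{Q>0\}$ has Gaussian surface area at most $2/\sqrt{2\pi}$. By the coarea formula, $\int\psi(Q)|\nabla Q|\,\gamma\le\int_{\mathbb R}\psi$ for all $\psi\ge0$.
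- **(F3)** [17] Suppose a fraction $\alpha$ of $(d/\alpha)^C$ points are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and the rest are arbitrary. In polynomial time one can list $O(1/\alpha)$ matrices so that, with probability $0.9$, some listed $H\succ0$ has $\|H^{-1/2}\Sigma H^{-1/2}-I\|_F\le(2/\alpha)^C$.
- **(F4)** [18] Given samples from a law within total variation $\alpha\le c$ of a Gaussian, one can find a Gaussian within $C\alpha\log^{3/2}(1/\alpha)$ of it. The time is polynomial in $d$, $1/\alpha$ and the inverse failure probability.
- **(F5)** [21] Given samples from $p$ and $N$ mixtures of $k$ Gaussians, one of them within $\varepsilon$ of $p$, a Scheffé tournament selects one within $C\varepsilon$. It succeeds with probability $0.99$ in time $(Ndk/\varepsilon)^C$.

### 3.4 Two Properties of Score Labels

The first lemma says that distant components rarely affect a label.

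**Lemma 3.2 (Labels are local).** *Suppose $g_j=\gamma$ and $R\ge2$. Call $l$* near *if $\mathbb E_\gamma|\nabla\log(g_l/\gamma)|^2\le R^2$, and let $s_{\rm near}$ be the score of $\sum_{l\text{ near}}w_lg_l$. For $X\sim\gamma$, with probability at least $1-CkR^{-1/4}$,*
$$\max_{l\text{ near}}|\nabla\log(g_l/\gamma)(X)|\le R^2,\qquad|s_0(X)-s_{\rm near}(X)|\le\frac{Ck}{w_jR}.$$

The second is the central step. If the density ratio $p/b$ varies along a subspace, then some residuals point into that subspace, and their frequency does not depend on $d$. For $f:[0,1]\to\mathbb R$, put
$$\operatorname{osc}f=\int_0^1\!\!\int_0^1\min\{1,|f(t)-f(t')|\}\,dt\,dt' .$$
From here on, $t$ parametrizes a segment.

**Lemma 3.3 (Informative labels exist).** *Let $\kappa\ge k+2$. Let $p$ be a mixture of at most $k$ Gaussians with a $\kappa$-regular component of weight at least $1/\kappa$. Let $b$ be a Gaussian with $\mathbb E_\gamma|\nabla\log(b/\gamma)|^2\le\kappa$, and put $F=\log(p/b)$.*

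*Let $U$ be a subspace of dimension at most $\kappa$. Let $Y_t=(1-t)Y_0+tY_1$, where $Y_1-Y_0\in U$ and each $Y_t$, $0\le t\le1$, has a $\kappa$-regular Gaussian law. If $\mathbb E\operatorname{osc}F(Y_\cdot)\ge1/\kappa$, then the set where*
$$\kappa^{-C}\le|\nabla F|\le e^{\kappa^C},\qquad|\Pi_U\nabla F|\ge\kappa^{-C}|\nabla F|\tag{2}$$
*has $p$-probability at least $e^{-\kappa^C}$.*

*Proof.* See Appendix A.1 for both lemmas. ∎

Because (2) bounds $|\nabla F|$ from below, it also holds for $\xi_b$, with a larger $C$, when the label error is a sufficiently small power of $1/\kappa$.

### 3.5 The Algorithm

We describe one randomized *trial*, which will succeed with probability $e^{-\mathrm{poly}}$. To *guess* means to choose uniformly from a finite set or a bounded region. Each loop below stops with probability $1/2$ at each pass, and in any case after $\mathrm{poly}$ passes. A trial that produces an invalid covariance is discarded.

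**Stage 1: find the scale of a component.** Apply (F3) with $\alpha=w^2/2$ to differences $(X-X')/\sqrt2$. Guess $H$ from the list and set $P=H^{-1}$. Draw a reference $x$ and set $b_0=\mathcal N(x+H\tilde s(x),H)$. In a loop, draw a reference $x$, guess an integer $|i|\le\mathrm{poly}$, and update
$$P\leftarrow P+4^{-i}\xi_{b_0}(x)\xi_{b_0}(x)^\top .$$
Finally, draw one more reference $x$ and return $b=\mathcal N(x+P^{-1}\tilde s(x),P^{-1})$.

The loop is needed because (F3) allows the component to be arbitrarily thinner than $H$ in a few directions.

**Proposition 3.4.** *Fix a heavy $j$. With probability $e^{-\mathrm{poly}}$, $g_j$ is $\mathrm{poly}$-regular in $b$-coordinates.*

**Stage 2: find its covariance up to low rank.** Work in $b$-coordinates. Draw $n=(dk/\varepsilon)^C$ references, and put $Z_i=x_ix_i^\top-I$ and $\xi_i=\xi_b(x_i)\mathbf 1\{|\xi_b(x_i)|\le K\}$. Filter the references, as in Appendix A.3, to obtain weights $\omega_i\in[0,1]$. On symmetric matrices, form the quadratic form
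$$\mathcal M(B)=\frac1n\sum_i\omega_i\,\xi_i^\top BZ_iB\,\xi_i .\tag{3}$$
Let $\mathcal L$ be the span of its eigenvectors with eigenvalue at least $\theta$. Guess $\hat A\in\mathcal L$ with $\|\hat A\|_F\le\Gamma$, and obtain $A'$ by setting its eigenvalues of modulus above $1/2$ to zero. Return $b'=\mathcal N(0,(I-A')^{-1})$. Here $K$, $\Gamma$ and $1/\theta$ are $\mathrm{poly}$.

**Proposition 3.5.** *Suppose Stage 1 succeeded for $j$. With probability $e^{-\mathrm{poly}}$, the following holds in $b'$-coordinates. There are a subspace $W$ of dimension $\mathrm{poly}$ and a Gaussian $g^\circ=\mathcal N(\mu,I+D)$, with $\mu\in W$ and $D=\Pi_WD\Pi_W$, such that $\mathrm{TV}(g_j,g^\circ)\le\varepsilon^2/100$. Both $g_j$ and $g^\circ$ are $\mathrm{poly}$-regular.*

**Stage 3: collect the remaining directions.** Guess the number of heavy components. Run Stages 1 and 2 once for each, call the outputs $b_j$, and set $V_j=\{0\}$. In a loop:

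1. Guess a probability vector $\hat w$. For each $j$, guess $\hat q_j=\mathcal N(m,I+E)$ in $b_j$-coordinates, with $m\in V_j$ and $E=\Pi_{V_j}E\Pi_{V_j}$ of size at most $\mathrm{poly}$. Put $q=\sum_j\hat w_j\hat q_j$.
2. Guess $j$. Toss a fair coin to draw either a reference or a point from $q$ labelled with $\nabla\log q$. Add its residual relative to $b_j$ to the span $V_j$.

The trial returns the last $q$.

**Proposition 3.6.** *Suppose Stages 1 and 2 succeeded for every heavy component. With probability $e^{-\mathrm{poly}}$, the trial returns $q$ with $\mathrm{TV}(p,q)\le\varepsilon$.*

The three propositions are proved in Appendices A.2–A.4.

*Proof of Theorem 3.1.* A trial costs $(dk/\varepsilon)^C$ references and operations. By the propositions, it returns a mixture within $\varepsilon$ of $p$ with probability $e^{-\mathrm{poly}}$. Run $e^{\mathrm{poly}}$ independent trials, select an output using (F5), and rescale $\varepsilon$. ∎

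## 4. Results on the Dependence on $k$

### 4.1 Separated Mixtures in Polynomial Time

The score of a Gaussian is an affine gradient field, so the trapezoid rule for its circulation around any triangle gives zero. This suggests the affine invariant statistic
$$\Omega(x_1,x_2,x_3)=\tilde s(x_1)\cdot(x_2-x_3)+\tilde s(x_2)\cdot(x_3-x_1)+\tilde s(x_3)\cdot(x_1-x_2).\tag{4}$$
It lets us cluster references before estimating any covariance.

**Theorem 4.1.** *In the setting of Theorem 3.1, suppose also that $\mathrm{TV}(g_j,g_l)\ge1-(\varepsilon/k)^C$ for all $j\ne l$. Then the same guarantee can be achieved with $(dk/\varepsilon)^C$ references and operations.*

*Proof.* See Appendix A.5. ∎

For equal covariances, the hypothesis asks for Mahalanobis separation of order $\sqrt{\log(k/\varepsilon)}$.

### 4.2 Mixtures with Uninformative Labels

A labelled statistical query is a function $\psi:\mathbb R^{2d}\to[-1,1]$. The oracle returns $\mathbb E\,\psi(X,\tilde s(X))$ up to a tolerance $\tau$.

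Continuous LWE [13], with frequency $\nu$ and noise $\beta$, concerns pairs $(y,z)$ with $y\sim\gamma$. The task is to distinguish $z=\nu\,v\cdot y+\mathcal N(0,\beta^2)\bmod1$, for a hidden unit vector $v$, from an independent uniform $z$.

**Theorem 4.2.** *Consider algorithms that, with probability $9/10$, return a Gaussian mixture within total variation $1/10$ of a $k$-component target. Let $d\ge C$.*

*(a) For some $k=O(d^5)$, every such SQ algorithm that works with $2^{-d}$-accurate labels and makes $N$ queries of tolerance $\tau$ has $N/\tau^2\ge e^{cd}$.*

*(b) Let $1\le\nu\le d$ and $\ell\ge C\log d$. For some $k=O(\nu\ell^5)$, any such algorithm that works with $2^{-\ell}$-accurate labels in time $T\le2^{\ell/2}$ solves continuous LWE with frequency $\nu$ and noise $2^{-\ell}$, with constant advantage, in time $Td^C$.*

*Proof.* See Appendix A.6. ∎

## 5. Discussion

The upper and lower bounds reflect one mechanism. Gaussians of geometrically decreasing widths can imitate a jump in the density. Away from the jump the score is almost exactly Gaussian, so only exponentially rare references reveal its direction. This gives Theorem 4.2. However, $k$ components can occupy only $k$ scales, so the rarity has a limit that does not involve $d$. This gives Lemma 3.3.

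The results also separate true labels from the data-only proxies of [1]. A proxy computed from samples is part of an unlabelled algorithm, and so remains subject to the hardness results for such algorithms [6, 13].

## 6. Conclusion and Future Work

Score labels make learning a Gaussian mixture fixed-parameter tractable in $(k,1/\varepsilon)$, and polynomial when the components are separated. Three questions remain open. Can the dependence on $1/\varepsilon$ in Theorem 3.1 be made polynomial? Can overlapping mixtures with a common unknown covariance be learned in polynomial time from labels? Does Theorem 4.2 persist for exact labels?

## Appendix A. Proofs

### A.1 Auxiliary results for the proof of Theorem 3.1

*Proof of Lemma 3.2.* Put $Q_l=\log(g_l/\gamma)$ and $R_l^2=\mathbb E_\gamma|\nabla Q_l|^2$. Since $Q_l$ is quadratic, $\mathbb EQ_l^2\ge R_l^2/2$. Also $\mathbb Ee^{Q_l}=1$.

Suppose $R_l>R$. By (F1) and Markov's inequality, $Q_l\le-\sqrt{R_l}$ and $|\nabla Q_l|\le R_l^2$, except with probability $CR^{-1/4}$. For near $l$, we have $|\nabla Q_l|\le R^2$ except with probability $R^{-2}$. On the intersection of these events,
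$$|s_0-s_{\rm near}|\le\sum_{R_l>R}\frac{w_lg_l}{p}\,|\nabla\log g_l-s_{\rm near}|\le\sum_{R_l>R}\frac{2R_l^2e^{-\sqrt{R_l}}}{w_j}\le\frac{Ck}{w_jR}.\qquad∎$$

For Lemma 3.3, we first show that a mixture on a line cannot confine its variation to extremely steep regions.

**Lemma A.1.** *Let $f=\log\sum_{l\le k}e^{q_l}$ on $[0,1]$, with each $q_l$ quadratic. Let $M\ge\max\{k,1/\delta,C\}$ and $T=M^2$. Suppose $q_1\ge-M$, $\int e^f\le e^M$ and $\operatorname{osc}f\ge\delta$. Then*
$$\int_0^1|f'|\,\mathbf 1\{|f'|\le e^T,\ |f|\le2T\}\,dt\ge\delta/2 .$$

*Proof.* Put $E_l=\{q_l\ge-T\}$. By the pigeonhole principle, there is $\sigma=M^{-6i}$ with $0\le i\le k$ such that no length $|E_l|$ lies in $[\sigma M^{-6},\sigma)$. Call $l$ *wide* if $|E_l|\ge\sigma$, and *thin* otherwise. Index $1$ is wide.

Let $l$ be wide. Since $|\{q_l>T\}|\le e^{M-T}\le\sigma/2$, the set $\{|q_l|\le T\}$ has length at least $\sigma/2$. It is a union of at most two intervals, so it contains an interval of length $\sigma/4$. On that interval, $|q_l'|\le CT/\sigma$ and $|q_l''|\le CT/\sigma^2$. The identity
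$$q_l'(t)^2-q_l'(t')^2=2q_l''\,(q_l(t)-q_l(t'))$$
extends the slope bound to $|q_l'|\le L:=CT/\sigma$ on all of $\{|q_l|\le T\}$. Note that $2L\le e^{T/2}$.

If $q_l$ exceeded $T$, it would cross $[T-1,T]$ over a length of at least $1/L$, contradicting $\int e^f\le e^M$. Hence $q_l\le T$ everywhere and $|q_l'|\le L$ on $E_l$.

Define
$$f_{\rm w}=\log\sum_{\rm wide}e^{q_l},\qquad h=\sum_{\rm wide}e^{q_l-f_{\rm w}}q_l'\mathbf 1_{E_l},\qquad E=\bigcup_{\rm thin}E_l .$$
Then $|h|\le L$ and $L|E|\le CM^{-3}$. Off $E$, we have $0\le f-f_{\rm w}\le ke^{M-T}$ and $|f|\le2T$. Every quadratic satisfies $\int_{E_l^c}e^{q_l}|q_l'|\le2e^{-T}$. Consequently,
$$\int|f_{\rm w}'-h|\le2ke^{M-T},\qquad\int_{E^c}|f'-h|\le k(L+4)e^{M-T},$$
and both bounds are below $M^{-3}$. Since $\int|f_{\rm w}'|\ge\operatorname{osc}f_{\rm w}\ge\delta-CM^{-3}$, we obtain $\int_{E^c}|h|\ge\delta-CM^{-3}$.

Finally, $|h|\le L$ implies $|f'|\mathbf 1\{|f'|\le2L\}\ge|h|-|f'-h|$. Integrate this over $E^c$. ∎

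*Proof of Lemma 3.3.* Multiply $b$ by a constant so that $\mathbb E_\gamma\log(b/\gamma)=0$. This changes neither $\nabla F$ nor the oscillation. Write $F=\log\sum_le^{Q_l}$ with $Q_l=\log(w_lg_l/b)$, where component $1$ is the regular one.

Let $\rho_t$ be the density of $Y_t$. The vector $\Pi_{U^\perp}Y_t$ does not depend on $t$. Let $\bar\rho(x)$ be its density evaluated at $\Pi_{U^\perp}x$. The conditional covariance along $U$ is at least $\kappa^{-1}I$, so $\rho_t\le\kappa^\kappa\bar\rho$.

By (1) and the Gaussian Poincaré inequality, the quadratics $Q_1$ and $\log(\bar\rho/b)$ have $L^2(\rho_t)$ norms at most $\kappa^C$. A quadratic on a segment is controlled by its values at $t=0,\frac12,1$. Hence, for some $M=\kappa^C$ and except with probability $1/(8\kappa)$, we have $|Y_1-Y_0|\le M$ and the whole segment lies in
$$\mathcal G=\{Q_1\ge-M,\ \kappa^\kappa\bar\rho\le e^Mb\}.$$
On $\mathcal G$,
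$$\rho_t\le e^Mb\le e^{2M}p.\tag{5}$$

Put $f(t)=F(Y_t)$. By (5), $\mathbb E\int e^{f}\mathbf 1_{\mathcal G}(Y_t)\,dt\le e^M$, so this integral exceeds $e^{2M}$ with probability at most $e^{-M}$. Also, $\operatorname{osc}f\ge1/(2\kappa)$ with probability at least $1/(2\kappa)$. Lemma A.1 therefore applies, with $2M$ in place of $M$ and $T=4M^2$, with probability at least $1/(4\kappa)$. We obtain
$$\mathbb E\int|f'|\mathbf 1_{\mathcal A}\,dt\ge4a,\qquad a=\frac1{64\kappa^2},\tag{6}$$
where $\mathcal A=\{Y_t\in\mathcal G,\ |Y_1-Y_0|\le M,\ |f'|\le e^T,\ |f|\le2T\}$.

Next we bound the full gradient. On $\{|F|\le2T\}$,
$$|\nabla F|\le\sum_le^{Q_l-F}|\nabla Q_l|\le\sum_l\psi(Q_l)|\nabla Q_l|,\qquad\psi(z)=\min\{1,e^{z+2T}\}\mathbf 1\{z\le2T\}.$$
Applying (F2) in $\rho_t$-coordinates gives
$$\mathbb E\int|\nabla F(Y_t)|\mathbf 1_{\mathcal A}\,dt\le J:=k\sqrt\kappa\,(4T+1).\tag{7}$$

On $\mathcal A$ we have $|f'|\le M|\Pi_U\nabla F|$. By (7), the points with $|\Pi_U\nabla F|<\frac{a}{MJ}|\nabla F|$ contribute at most $a$ to (6). So do the points with $|f'|<a$. What remains of $\mathcal A$ has measure at least $2ae^{-T}$ under $\mathbb P\otimes dt$.

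By (7) again, removing the points with $|\nabla F|>Je^T/a$ leaves measure at least $ae^{-T}$. All surviving points $Y_t$ lie in $\mathcal G$ and satisfy (2). By (5), the set (2) has $p$-probability at least $ae^{-T-2M}$. ∎

### A.2 Proof of Proposition 3.4

Work in $g_j$-coordinates, and put $P_0=H^{-1}$. By (F3), with probability $1/\mathrm{poly}$ we have $\|P_0-I\|_F\le K_0=\mathrm{poly}$.

By Lemma 3.2 and Markov's inequality, a sample from $g_j$ satisfies $|\tilde s(x)+P_0x|\le\mathrm{poly}$ with probability at least $1/2$. If $b_0$ is built from such a sample, then $\mathbb E_\gamma|\nabla\log(b_0/\gamma)|^2\le\mathrm{poly}$.

Put $R=400/w$ and $F=\log(p/b_0)$. Let $u$ be a unit vector with $u^\top P_0u\le R^{-2}$, and take $Y_t=X+(2t-1)Ru$ with $X\sim\gamma$. We claim that $\mathbb E\operatorname{osc}F(Y_\cdot)\ge c/R$.

Let $y=\Pi_{u^\perp}X$, and let $\bar\gamma$ be the standard density on $u^\perp$. With probability at least $0.7$,
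$$|u\cdot X|\le2,\qquad\int p(y+zu)\,dz\le4\bar\gamma(y).$$
For $|z|\le1$ we have $p(y+zu)\ge w\bar\gamma(y)/5$. On at least half of each interval $\pm[1,R-2]$, we have $p(y+zu)\le8\bar\gamma(y)/(R-3)$.

The function $\log b_0(y+zu)$ is affine in $z$ up to a term of size at most $1/2$ on $|z|\le R$. On the side where its affine part is larger, $F$ therefore lies at least $1$ below its values on $[-1,1]$, over half of the interval. This proves the claim.

By Lemma 3.3, with probability $e^{-\mathrm{poly}}$ a pass adds to $P$ a matrix $vv^\top$ with
$$|v|\le\tfrac12,\qquad|u\cdot v|\ge a=1/\mathrm{poly}.\tag{8}$$
Set $\tau=\min\{R^{-2},a^2/4\}$. While $P$ has a unit eigenvector $u$ with eigenvalue at most $\tau$, require the next pass to satisfy (8). This is possible because $P\succeq P_0$. Such a pass multiplies $\det(P+\tau I)$ by at least $1+a^2/(2\tau)\ge3$.

Consider the potential
$$\Psi(P)=\frac{\operatorname{Tr}(P-I)}{1+\tau}-\log\det\frac{P+\tau I}{1+\tau}\ge0 .$$
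It starts below $CK_0^2\log(1/\tau)$ and falls by at least $3/4$ per pass. After $\mathrm{poly}$ passes, $P\succeq\tau I$ and $\|P-I\|_F\le\mathrm{poly}$.

Finally, Lemma 3.2 gives $|x+P^{-1}\tilde s(x)|\le\mathrm{poly}$ with probability at least $w/2$ for the last reference. We have required $\mathrm{poly}$ events, each of conditional probability $e^{-\mathrm{poly}}$. ∎

### A.3 Proof of Proposition 3.5

Work in $b$-coordinates, where $g_j$ is $\kappa$-regular with $\kappa=\mathrm{poly}$. Put $A=I-\Sigma_j^{-1}$, so that $\|A\|_F\le\kappa^2$. Let $\delta=\varepsilon^2\kappa^{-C}$. Call a symmetric matrix $B$ *admissible* if
$$\|B\|_F=1,\qquad\|B\|_{\rm op}\le\rho,\qquad\langle A,B\rangle\ge\delta .$$

**Step 1: labels detect admissible matrices.** We claim that there are $a,\rho=1/\mathrm{poly}$ and $K=\mathrm{poly}$ such that, for every admissible $B$,
$$g_j(S_B)\ge0.4,\qquad S_B=\{x:|\xi_b(x)|\le K,\ |\xi_b(x)^\top Bx|\ge a\}.\tag{9}$$

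Let $X\sim g_j$ and $Y_t=X+tBX$. By (1), the law of $Y_{t_0}$ is within $0.01$ of $g_j$ for some $t_0=\kappa^{-C}$. Set $a=10^{-5}w\delta^2t_0$.

Apply Lemma 3.2 in $g_j$-coordinates with a large $R=\mathrm{poly}$, and set $K=\kappa^CR^2$. For near $l$, put
$$h_l(t)=\log(w_lg_l/\gamma)(Y_t),\qquad f=\log\sum_{\rm near}e^{h_l},\qquad r_l=e^{h_l-f}.$$
The matrices $A_l=I-\Sigma_l^{-1}$ have $\|A_l\|_F\le\kappa^CR$. Hence
$$\mathbb E|h_l''|=\mathbb E|X^\top BA_lBX|\le\kappa^CR\rho,\qquad\mathbb E|h_j'(0)-\langle A,B\rangle|\le\kappa^C\rho,\qquad\mathbb E|BX|^2\le\kappa^C.$$
The first two bounds use $\|BA_lB\|_*\le\rho\|A_l\|_F$ and $\|AB\|_F\le\rho\|A\|_F$, where $\|\cdot\|_*$ is the nuclear norm. Also $\mathbb E[1/r_j(0)]\le1/w$.

Choose $R$ large and then $\rho$ small. With probability $0.9$, all of the following hold:

- $r_j(0)\ge w/100$;
- on $[0,t_0]$, we have $h_j'\ge\delta/2$ and $|h_l''|\le a$ for all near $l$;
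- at $t=0$ and $t=t_0$, we have $|\xi_b(Y_t)|\le K$ and $|f'(t)-\xi_b(Y_t)^\top BY_t|\le a$.

For the last item, the difference is at most $(|\tilde s-s_{\rm near}|(Y_t)+K\rho)|BX|$.

On this event,
$$f''=\sum_lr_lh_l''+\sum_lr_l(h_l'-f')^2\ge-a+r_j(h_j'-f')^2 .$$
Suppose neither $Y_0$ nor $Y_{t_0}$ lies in $S_B$. Then $|f'|\le2a$ at both endpoints, and $f''\ge-a$ gives $f'\le3a\le\delta/4$ throughout. Thus $r_j$ increases, and
$$4a\ge f'(t_0)-f'(0)\ge t_0w\delta^2/1600-a,$$
which contradicts the choice of $a$. Hence $2g_j(S_B)+0.01\ge0.9$, proving (9).

**Step 2: filtering.** Let $\mathcal I$ index the references drawn from $g_j$. The sets $S_B$ have VC dimension $O(d^2)$. By uniform convergence, (1) and Chebyshev's inequality, both of the following hold with probability $1/2$:

- every admissible $B$ has at least $wn/4$ indices $i\in\mathcal I$ with $x_i\in S_B$;
- $\frac1n\sum_{i\in\mathcal I}\langle Z_i,E\rangle^2\le\kappa_1\|E\|_F^2$ for all $E$, where $\kappa_1=\kappa^C$.

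We use the standard filter of [18] with threshold $\kappa_2=8\kappa_1/w$. Start from $\omega_i=1$. While some $E$ with $\|E\|_F=1$ has $\frac1n\sum_i\omega_i\langle Z_i,E\rangle^2>\kappa_2$, multiply each positive $\omega_i$ by
$$1-\langle Z_i,E\rangle^2\Big/\max_{l:\,\omega_l>0}\langle Z_l,E\rangle^2 .$$
Each pass sets a weight to zero, so there are at most $n$ passes. At most a fraction $\kappa_1/\kappa_2$ of the weight removed in a pass belongs to $\mathcal I$. Thus $\mathcal I$ loses total weight at most $wn/8$.

**Step 3: $\mathcal L$ has small dimension.** When the filter stops, Cauchy–Schwarz gives
$$\Big\|\frac1n\sum_i\omega_ic_iZ_i\Big\|_F^2\le\frac{\kappa_2}n\sum_i\omega_ic_i^2$$
for all real $c_i$. Apply this to each entry of $\xi_i\xi_i^\top$ and sum. We obtain $\|\mathcal M\|_{\rm HS}^2\le\kappa_2K^4$. With $\theta=wa^2/30$, it follows that $\dim\mathcal L\le\kappa_2K^4/\theta^2=\mathrm{poly}$.

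**Step 4: $\mathcal L$ contains $A$ up to low rank.** The parameters $a,K,\kappa_2,\theta$ do not depend on $\rho$, so we may decrease $\rho$ further. For admissible $B$,
$$\mathcal M(B)=\frac1n\sum_i\omega_i\big[(\xi_i^\top Bx_i)^2-|B\xi_i|^2\big]\ge\frac{wa^2}8-K^2\rho^2\ge3\theta .$$
On the other hand, $\mathcal M(B)\le\theta+\sqrt{\kappa_2}K^2\|\Pi_{\mathcal L}B\|_F^2$. For small $\rho$, every admissible $B$ therefore has $\|\Pi_{\mathcal L}B\|_F>\rho$.

Put $\Gamma=\kappa^2/\rho$, and consider the compact convex set of symmetric matrices
$$\{A_0+E:\ A_0\in\mathcal L,\ \|A_0\|_F\le\Gamma,\ \|E\|_*\le\Gamma\}.$$
If $A$ were at distance more than $\delta$ from this set, separation would give a $B$ with $\|B\|_F=1$ and
$$\kappa^2\ge\langle A,B\rangle\ge\delta+\Gamma\big(\|\Pi_{\mathcal L}B\|_F+\|B\|_{\rm op}\big).$$
This $B$ would be admissible with $\|\Pi_{\mathcal L}B\|_F\le\rho$, a contradiction. Hence $A$ is within $\delta$ of some $A_0+E$ in the set.

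With probability $e^{-\mathrm{poly}}$, the guess $\hat A$ is within $\delta$ of $A_0$. Deleting the eigenvalues of $E$ of modulus at most $\delta^2/\Gamma$ changes it by at most $\delta$ in Frobenius norm, and leaves a matrix $E'$ of rank at most $\Gamma^2/\delta^2$. Thus $P^\circ=I-\hat A-E'$ is within $3\delta$ of $\Sigma_j^{-1}$. By (1), $g^\circ=\mathcal N(\mu_j,(P^\circ)^{-1})$ is within $\varepsilon^2/100$ of $g_j$.

The matrix $P^\circ-(I-A')$ has rank at most $\Gamma^2/\delta^2+4\Gamma^2$. Pass to $b'$-coordinates, and let $W$ be spanned by the range of this difference and the mean. Regularity is preserved up to $\mathrm{poly}$, because $\|A'\|_{\rm op}\le1/2$ and $\|A'\|_F\le\Gamma$. ∎

### A.4 Proof of Proposition 3.6

For each heavy $j$, work in $b_j$-coordinates, with $W_j,\mu,D$ as in Proposition 3.5. For a subspace $V$, put
$$g_j^V=\mathcal N(\Pi_V\mu,\ I+\Pi_VD\Pi_V).$$
These Gaussians are $\mathrm{poly}$-regular, uniformly in $V$.

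Call the guesses in a pass *good* if $\hat w$ is within $w/2$ of the normalized heavy weights in each coordinate, and each $\hat q_j$ is $\mathrm{poly}$-regular and within $\varepsilon^2/100$ of $g_j^{V_j}$. While $\dim V_j\le\mathrm{poly}$, this has probability $e^{-\mathrm{poly}}$ by (1).

Suppose the guesses are good but $\mathrm{TV}(p,q)>\varepsilon$. We show that, with probability $e^{-\mathrm{poly}}$, the pass increases
$$\Phi=\sum_j\operatorname{Tr}(\Pi_{V_j}\Pi_{W_j})$$
by $1/\mathrm{poly}$, with bounds independent of $\dim V_j$. Since $\Phi\le\sum_j\dim W_j=\mathrm{poly}$, this proves the proposition.

Let $U_j$ be the span of the eigenvectors of $\Pi_{V_j^\perp}\Pi_{W_j}\Pi_{V_j^\perp}$ with eigenvalue at least $\tau$. Then $\dim U_j\le\dim W_j$, and every unit vector of $W_j$ is within $\sqrt\tau$ of $V_j\oplus U_j$. For a small $\tau=1/\mathrm{poly}$, (1) shows that $g_j^{V_j\oplus U_j}$ is within $\varepsilon^2/50$ of $g_j$.

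Put $\phi=(p-q)/(p+q)=\tanh(\frac12\log(p/q))$. By Cauchy–Schwarz, $\int(p-q)\phi\ge2\varepsilon^2$. The light components and the approximations above contribute less than $\varepsilon^2$ in total. Some heavy $j$ therefore satisfies
$$\int\phi\,\big(g_j^{V_j\oplus U_j}-g_j^{V_j}\big)\ge\varepsilon^2.\tag{10}$$

Fix this $j$ and drop the subscripts on $U,V,W$. Take $Y_0\sim g_j^{V\oplus U}$, an independent $G\sim\gamma$, and
$$Y_t=Y_0+t\,\Pi_U(G-Y_0).$$
Then $Y_1\sim g_j^V$. With $L_t=I-t\Pi_U$, the covariance of $Y_t$ is $L_t\operatorname{Cov}(Y_0)L_t+t^2\Pi_U$. Hence each $Y_t$ is $\mathrm{poly}$-regular, and by (1) its law is $\mathrm{poly}$-Lipschitz in $t$ in total variation.

Consequently, (10) persists with $\varepsilon^2/2$ for $t$ and $t'$ within $1/\mathrm{poly}$ of the two endpoints. Since $\tanh$ is bounded and Lipschitz,
$$\mathbb E\operatorname{osc}\log(p/q)(Y_\cdot)\ge1/\mathrm{poly}.$$
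By subadditivity, the same kind of bound holds for $\log(p/b_j)$ or for $\log(q/b_j)$. Both $p$ and $q$ have a $\mathrm{poly}$-regular component of weight at least $w/2$. By Lemma 3.3, with probability $e^{-\mathrm{poly}}$ the new residual $\xi$ satisfies $|\Pi_U\xi|\ge a|\xi|>0$, where $a=1/\mathrm{poly}$.

Adding $\xi$ to $V$ increases $\Phi$ by
$$\frac{|\Pi_W\Pi_{V^\perp}\xi|^2}{|\Pi_{V^\perp}\xi|^2}\ge\frac{\tau|\Pi_U\xi|^2}{|\xi|^2}\ge\tau a^2.\qquad∎$$

### A.5 Proof of Theorem 4.1

Let $m=\lceil Ck^2/\varepsilon^2\rceil$ and $\theta=m^{-C}$. Take the overlap bound $\zeta$ and the label accuracy $\eta$ to be sufficiently high powers of $\theta$. A triple *passes* if $|\Omega|\le\theta$. This does not depend on its order.

If $w_j\ge\theta$ and $X\sim g_j$, then with probability $1-\theta$,
$$|\Sigma_j^{1/2}(\tilde s-\nabla\log g_j)(X)|\le\theta^2.\tag{11}$$
To see this, apply Lemma 3.2 with $R=(k/\theta)^C$. Since $\int\min(g_j,g_l)\le\zeta$, each near $l\ne j$ has $g_l/g_j\le\sqrt\zeta$ except with probability $\sqrt\zeta$. Those components then change the score by at most $kR^2\sqrt\zeta/\theta$.

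Now take independent $x_1,x_2\sim g_j$ and $x_3\sim g_l$, with $w_j,w_l\ge\theta$, and work in $g_j$-coordinates. In (4) we may replace $\tilde s(x_i)$ by $e_i=\tilde s(x_i)+x_i$. Each $e_i$ is then paired with a vector independent of it. If $l=j$, (11) and Chebyshev's inequality show that the triple passes with probability $1-C\theta$.

If $l\ne j$, let $e=x_3+\nabla\log g_l(x_3)$, and put
$$D^2=\mathbb E|e|^2=|\mu_l|^2+\|\Sigma_l^{1/2}-\Sigma_l^{-1/2}\|_F^2 .$$
The logarithmic Sobolev and Pinsker inequalities give $D\ge2\,\mathrm{TV}(g_j,g_l)\ge1$. Also $\|\Sigma_l^{\pm1/2}\|_{\rm op}\le1+D$.

On the events (11), the difference $\Omega-e\cdot(x_1-x_2)$ therefore has $L^2$ norm at most $C\theta^2D$. The quadratic $e\cdot(x_1-x_2)$ has $L^2$ norm $\sqrt2D$. By (F1), the triple passes with probability at most $C\sqrt\theta$.

Draw a pool of $m$ references. Union bounds and Markov's inequality give the following with probability $0.97$:

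- each represented component has weight at least $1/(100km)$;
- triples from one component pass, and triples with exactly two points from one component fail;
- each pair from one component decides, through the test, whether a fresh reference is from that component, with error probability at most $\theta^{1/4}$.

For each pair in the pool, collect the pair and all pool points that pass with it. Keep this set if it has more than $k$ points and all its triples pass. A kept set contains two points from one component, and so lies within that component. The kept sets are therefore exactly the component classes of size greater than $k$.

Their frequencies estimate the weights to total error $O(\varepsilon)$ with probability $0.99$. The fresh references that pass with a fixed pair from class $j$ have a law within $Ckm\theta^{1/4}$ of $g_j$. Apply (F4) to them for each class, combine the results using the normalized frequencies, and rescale $\varepsilon$. ∎

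### A.6 Proof of Theorem 4.2

**Lemma A.2.** *Let $\ell\ge C$. Let $\chi:\mathbb R\to\{\pm1\}$ have Gaussian mean zero and at most $m\le2^{\ell/2}$ sign changes in $[-\ell,\ell]$. For every unit $v\in\mathbb R^d$, there is a mixture $p_v$ of $O(m\ell^4)$ Gaussians, with $2^{-\ell}$-accurate labels, such that a reference is within total variation $2^{-\ell}$ of*
$$(X,-X),\qquad X\sim\big(1+\tfrac12\chi(v\cdot x)\big)\gamma(x).$$

*Proof.* Put
$$G(t,r)=\exp\big(-40\ell(te^{-r}-1)^2\big),\qquad H(t)=\int_{-2\ell}^{2\ell}G(t,r)\,dr .$$
Since $t\,\partial_tG=-\partial_rG$, we have $|tH'(t)|\le2e^{-10\ell}$ on $\mathcal T=\{2e^{-2\ell}\le|t|\le e^{2\ell}/2\}$. Moreover, $H(t)\le4\ell e^{-40\ell}$ for $t<0$, and $H(1)\ge c/\sqrt\ell$.

For all real $t$, the function $G(t,\cdot)$ is analytic and bounded by $e^{40\ell}$ on $|\operatorname{Im}r|\le\pi/8$. Divide $[-2\ell,2\ell]$ into $O(\ell)$ panels of length at most one, and use Gauss–Legendre quadrature with $C\ell$ nodes on each. This approximates both $H$ and $tH'$ within $e^{-40\ell}$, uniformly in $t$, and its weights are positive.

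After division by $H(1)$, we obtain a positive combination $\vartheta$ of $O(\ell^2)$ Gaussian bumps with
$$0\le\vartheta\le C\ell^{3/2}\ \text{ on }\mathbb R,\qquad|\vartheta-\mathbf 1_{t>0}|+|\vartheta'|\le e^{-7\ell}\ \text{ on }\mathcal T .$$

Let $(a_i,b_i)$ be the intervals of $[-\ell,\ell]$ on which $\chi=1$. Define
$$h(t)=\tfrac12+\sum_i\vartheta(t-a_i)\,\vartheta(b_i-t),\qquad p_v(x)\propto h(v\cdot x)\gamma(x).$$
This is a mixture of $O(m\ell^4)$ Gaussians. It has $h\le Cm\ell^3$ and $\operatorname{Cov}(p_v)\preceq Cm\ell^3I$.

Outside a set of Gaussian measure $Cme^{-2\ell}$, we have $|h-1-\chi/2|+|h'|\le Cme^{-7\ell}$. There the score $-x+(h'/h)v$ may be labelled by $-x$. Use the exact score elsewhere. The total variation error is at most $Cm^2\ell^3e^{-2\ell}\le2^{-\ell}$. ∎

*Proof of (a).* We use the hidden direction method of [6]. By the Hobby–Rice theorem [22], there is a sign function $\chi$ with at most $d+1$ sign changes that is orthogonal, under the Gaussian measure, to all polynomials of degree at most $d$. Apply Lemma A.2 with $\ell=d$.

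Choose a set $\mathcal V$ of unit vectors with $e^{cd}\le|\mathcal V|\le2^d$ and pairwise $|v\cdot v'|\le1/2$. Put $\chi_v(x)=\chi(v\cdot x)$. The Hermite expansion gives $|\mathbb E_\gamma\chi_v\chi_{v'}|\le2^{-d-1}$ for $v\ne v'$. Hence the Gram matrix of these functions has norm at most $2$, and the $p_v$ are pairwise more than $1/5$ apart.

We may assume $\tau\ge4\cdot2^{-d}$. For a query $\psi$, let $\psi_0(x)=\psi(x,-x)$. Since $\sum_v(\mathbb E_\gamma\psi_0\chi_v)^2\le2$, the answer $\mathbb E_\gamma\psi_0$ is valid for all but $2/\tau^2$ choices of $v$. Let the oracle give this answer whenever it is valid.

For fixed internal randomness, the algorithm then has the same output for all but $2N/\tau^2$ choices of $v$. That output is accurate for at most one of them. Therefore $2N/\tau^2+1\ge0.9|\mathcal V|$. ∎

*Proof of (b).* Let $\operatorname{sq}(z)=\operatorname{sign}\sin2\pi z$. Given $(y,z)$, accept $y$ with probability $\frac23(1+\frac12\operatorname{sq}(z))$, and give it the label $-y$.

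If $z$ is uniform, this produces exact references from $\gamma$. Otherwise $\operatorname{sq}(z)=\operatorname{sq}(\nu\,v\cdot y)$, except with probability $O(2^{-\ell})$. Each accepted pair is then within $O(2^{-\ell})$ of a reference from the mixture $p_v$ of Lemma A.2, with $\chi(t)=\operatorname{sq}(\nu t)$ and $m=O(\nu\ell)$. Over $T$ references, the total error is $O(2^{-\ell/2})$.

Run the learner to obtain $q$. With probability at least $0.8$, $\mathrm{TV}(q,\gamma)$ is at most $0.1$ in the first case and at least $0.14$ in the second. A Monte Carlo estimate of $\mathbb E_\gamma(1-q/\gamma)_+$ distinguishes the two. ∎

## References

[1] A. Duston and T. Bui-Thanh, *Variance-reduced diffusion sampling via target score identity*, arXiv:2601.01594.

[2] A. Duston and T. Bui-Thanh, *Laplace–Fisher gate identities for optimal matrix-gated blended score estimation*, arXiv:2606.25169.

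[3] V. De Bortoli, M. Hutchinson, P. Wirnsberger and A. Doucet, *Target score matching*, arXiv:2402.08667.

[4] K. Kahouli et al., *Control variate score matching for diffusion models*, preprint, 2025.

[5] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan, *Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes*, J. ACM, 2020.

[6] I. Diakonikolas, D. Kane and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS, 2017.

[7] A. Moitra and G. Valiant, *Settling the polynomial learnability of mixtures of Gaussians*, FOCS, 2010.

[8] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari and S. Vempala, *Robustly learning mixtures of k arbitrary Gaussians*, STOC, 2022.

[9] S. Chen, V. Kontonis and K. Shah, *Learning general Gaussian mixtures with efficient score matching*, arXiv:2404.18893.

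[10] K. Gatmiry, J. Kelner and H. Lee, *Learning mixtures of Gaussians using diffusion models*, arXiv:2404.18869.

[11] Do Ngoc Tuan and Dao Quang Hiep, *Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures*, arXiv:2611.36890.

[12] *Learning Gaussian mixture models using PSD density fitting*, arXiv:2612.38154.

[13] J. Bruna, O. Regev, M. J. Song and Y. Tang, *Continuous LWE*, STOC, 2021.

[14] F. Koehler, H. Lee and T.-D. Vuong, *Efficiently learning and sampling multimodal distributions with data-based initialization*, arXiv:2411.09117.

[15] G. Hui and B. Lindsay, *Projection pursuit via white noise matrices*, Sankhya B, 2010.

[16] O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk, *Certified dimension reduction in nonlinear Bayesian inverse problems*, Math. Comp., 2022.

[17] I. Diakonikolas, D. Kane, J. Lee, A. Pensia and T. Pittas, *A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm*, NeurIPS, 2023.

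[18] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart, *Robust estimators in high dimensions without the computational intractability*, SIAM J. Comput., 2019.

[19] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 2001.

[20] D. Kane, *The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions*, Comput. Complexity, 2011.

[21] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

[22] C. Hobby and J. Rice, *A moment problem in $L_1$ approximation*, Proc. Amer. Math. Soc., 1965.

[23] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 1964.
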